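# ANCHORSFL: ROUND-OPTIMAL SPLIT FEDERATED LEARNING VIA ANCHORED ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Stacked-Activation Split Federated Learning (SA-SFL), the server hears from all participating clients at each of the $T$ steps of a round, while client-side submodels are synchronized once per round. The non-convex guarantee given for this scheme in the PyramidSFL paper contains a floor $D=S\Delta/N$ and a drift term $(D\epsilon_c)^{2/3}$. Here $S$ is the smoothness, $\Delta$ the initial gap, $N$ the number of rounds and $\epsilon_c$ the client-side heterogeneity. We introduce AnchorSFL, whose guarantee has no such floor under the same assumptions and message budget, with full or partial participation. We then determine, up to universal constants, the optimal full-participation rate over all linear-span split algorithms, for every level of noise and heterogeneity. With exact gradients, a per-client bound $\epsilon_c$ and large server-side heterogeneity, this rate is $D/T+\min\{D,(D\epsilon_c)^{2/3}\}$. It can be $T$ times smaller than both the earlier bound and the error of every unsplit linear-span method.

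## 1 INTRODUCTION

Federated Learning (FL) trains a model on data that stays on edge devices (McMahan et al., 2017). Split Federated Learning (SFL) lightens the devices' load by moving the upper layers to a server (Thapa et al., 2022). Its stacked-activation form keeps one server-side submodel and trains it on the activations of the whole cohort (Huang et al., 2023; Liao et al., 2024).

Theorem 2.4 of the PyramidSFL paper (Anonymous, 2027) analyzes SA-SFL with $m$ of $M$ clients per round and step sizes at most $1/(8ST)$. With a tuned common step size, it bounds the expected squared gradient norm by a constant times

$$
D+\sqrt{\frac{D\sigma^2}{mT}}+\sqrt{\frac{D\chi\epsilon^2}{m}}+(D\zeta)^{2/3},\qquad
\chi=\frac{M-m}{M-1},\quad \zeta=\epsilon_c+\frac{\sigma_c}{\sqrt T}, \tag{1}
$$

where $\sigma$ and $\epsilon$ measure noise and heterogeneity (Section 2). Minibatch SGD, which communicates once per round, already attains (1) without its last term. This raises a question: *How many rounds can the step-by-step exchange of activations save?*

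Our contributions are the following.

- We design AnchorSFL, whose bound falls polynomially below $D$ when client-side heterogeneity, noise and sampling error are small. Under full participation, server-side heterogeneity may be arbitrarily large (Theorem 2.5).
- We prove a lower bound for all linear-span split algorithms. Under full participation it is attained for all parameter values, with no logarithmic gap (Theorem 2.6).
- We deduce a separation by a factor of up to $T$ between split and unsplit federated training (Section 3).

## 2 ANCHORSFL DESIGN

**Problem Formulation.** Write the model as $w=(x,y)$, with client side $x$ and server side $y$. The objective is $F=\frac1M\sum_{j=1}^M F_j$, and the initial point $w_0=(x_0,y_0)$ satisfies $F(w_0)-\inf F\le\Delta$. The *error* of an output $\hat w$ is $\mathbb E\|\nabla F(\hat w)\|^2$. Throughout, $2\le m\le M$, $T\ge2$, $D=S\Delta/N>0$ and $h_j=F_j-F$. The letters $c,C$ denote positive universal constants.

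**Assumption 2.1** (Smoothness). Each $\nabla F_j$ is $S$-Lipschitz.

**Assumption 2.2** (Noise). A query of client $j$ at $w$ uses fresh independent randomness and returns an unbiased estimate of $\nabla F_j(w)$. The two blocks of this answer have variances at most $\sigma_c^2$ and $\sigma_s^2$.

**Assumption 2.3** (Heterogeneity). At every point, $\frac1M\sum_j\|\nabla_xh_j\|^2\le\epsilon_c^2$ and $\frac1M\sum_j\|\nabla_yh_j\|^2\le\epsilon_s^2$.

Put $\sigma^2=\sigma_c^2+\sigma_s^2$ and $\epsilon^2=\epsilon_c^2+\epsilon_s^2$. We also track per-client bounds

$$
\|\nabla_xh_j\|\le\bar\epsilon_c\in[\epsilon_c,\sqrt M\epsilon_c],\qquad
\|\nabla_yh_j\|\le\bar\epsilon_s\in[\epsilon_s,\sqrt M\epsilon_s]. \tag{2}
$$

The upper endpoints follow from Assumption 2.3, so choosing them adds nothing to the assumptions of Anonymous (2027). The lower endpoints give a uniform condition of the kind used by Han et al. (2024).

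### 2.1 Split Algorithms

**Definition 2.4.** A *split algorithm* runs $N$ rounds. In each round, a fresh uniformly random cohort of $m$ clients performs $T$ parallel steps, with at most one query per client and step. Every query $(x,y)$ obeys two rules.

1. $y-y_0$ lies in the span of all server-side answers from earlier steps.
2. $x-x_0$ lies in the span of all client-side answers from earlier rounds and the querying client's own earlier client-side answers.

Each block of $\hat w-w_0$ lies in the span of all answers for that block. The coefficients are unrestricted and may be random.

This class contains FedAvg, SA-SFL, SFLV1 and their momentum and control-variate versions. We call an algorithm *unsplit* if $y$ also obeys rule 2.

### 2.2 Anchored Training

Non-convex dynamics can pull nearly identical client-side submodels apart exponentially fast. AnchorSFL therefore lets one client, the *leader* $i$, move its submodel. The others stay at the *anchor* $\tilde x$, the client-side submodel at the start of the round.

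A round has $K\le T/2$ iterations of $2B$ steps each, where $B=\lfloor T/(2K)\rfloor$. An iteration at $(x,y)$ proceeds as follows.

1. The leader queries $(x,y)$ for $B$ steps.
2. The leader and a list $\mathcal H$ of *helpers* query $(\tilde x,y)$ for $B$ steps.
3. With $\hat g$ denoting averaged answers, the model becomes $(x,y)-\eta v$, where

$$
v=\Big(\hat g_{i,c}(x,y),\ \ \hat g_{i,s}(x,y)-\hat g_{i,s}(\tilde x,y)+\frac1{|\mathcal H|}\sum_{j\in\mathcal H}\hat g_{j,s}(\tilde x,y)\Big). \tag{3}
$$

The leader's final submodel is the next anchor. The output is the starting point of one of the $NK$ iterations, chosen uniformly. The server keeps a single submodel, and clients other than the leader need only forward passes.

**Helper Selection.** There are two modes.

- *Reuse.* Take $K=\lfloor T/2\rfloor$, any leader from the cohort, and the whole cohort as $\mathcal H$.
- *Refresh.* Take $K=\min\{\lfloor T/2\rfloor,m-1\}$. Draw the leader, and then $\lfloor(m-1)/K\rfloor$ helpers per iteration, independently and uniformly from all $M$ clients. Repeated helpers are weighted by multiplicity.

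The refresh draws can be generated inside the cohort. Shuffle it first. If $l$ distinct clients have been drawn, repeat a uniformly chosen one with probability $l/M$, and otherwise take the next unused member. Given the earlier draws, that member is uniform among the other $M-l$ clients. At most $m$ draws are needed.

**Convergence Analysis.** Define

$$
\mathcal A=\frac DT+\sqrt{\frac{D\sigma^2}{T}}+\bar\epsilon_c^2+\min\big\{\bar\epsilon_s^2,(D\bar\epsilon_c)^{2/3}\big\},\qquad
\mathcal P=\min\Big\{\frac{M-m}{m}\epsilon_s^2,\ \frac Dm+\sqrt{\frac{D\epsilon_s^2}{m}}\Big\}.
$$

**Theorem 2.5** (AnchorSFL: non-convex, partial participation). *Let Assumptions 2.1–2.3 and (2) hold, let $0<\eta\le1/(2S)$, and put $\theta=S\eta K$. Then*

$$
\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2D}{\theta}+2\theta\nu+2\gamma+33\bar\epsilon_c^2+\min\{8\bar\epsilon_s^2,\,160\theta^2\bar\epsilon_c^2\}, \tag{4}
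$$

*where $(\nu,\gamma)=\big(\frac{12\sigma^2}T,\frac{M-m}m\epsilon_s^2\big)$ in reuse mode and $(\nu,\gamma)=\big(\frac{12\sigma^2}T+\frac{4\epsilon_s^2}m,0\big)$ in refresh mode. With the better mode and a tuned step size, the error is at most $C(\mathcal A+\mathcal P)$.*

The proof is in Appendix A. The correction in (3) uses the current $y$, so only its client-side argument is stale. Lemma A.1 shows that the resulting bias is controlled by client-side heterogeneity alone.

### 2.3 Optimal Rate

Let $\Lambda=\log(3+D/\zeta^2)$, with $\Lambda=\infty$ if $\zeta=0$, and define

$$
\mathcal R=\min\Big\{S\Delta,\ \ \frac DT+\sqrt{\frac{D\sigma^2}{mT}}+\frac D\Lambda,\ \ \mathcal A\Big\}.
$$

**Theorem 2.6** (Minimax rate of split training). *Fix any values of the parameters above.*

1. *There is a finite-dimensional instance with gap at most $\Delta$, satisfying Assumptions 2.1–2.3 and (2), on which every split algorithm has error at least $c\mathcal R$.*
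2. *If $m=M$, some split algorithm has error at most $C\mathcal R$ on every instance with these parameters.*

Appendix A.3 proves the upper bound and Appendix B the lower bound. The hard instance amplifies small differences between clients until each is confined to its own branch. It then blocks each client on that branch until the next synchronization.

## 3 RATE COMPARISON

Table 1: Error for $\sigma=0$, $m=M$, $\bar\epsilon_c=\epsilon_c$ and $\epsilon_s^2\ge D$.

| Method | Error |
|---|---|
| SA-SFL (Anonymous, 2027) | $O(D+(D\epsilon_c)^{2/3})$ |
| Minibatch SGD | $O(D)$ |
| Any unsplit algorithm | $\Omega(D)$ |
| Best split algorithm (Theorem 2.6) | $\Theta(D/T+\min\{D,(D\epsilon_c)^{2/3}\})$ |

**Gain over Earlier Bounds.** The last row of Table 1 follows by separating the cases $\epsilon_c^2\le D$ and $\epsilon_c^2>D$. AnchorSFL is optimal in the first case and minibatch SGD in the second.

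For every $m$, the better of these two methods is no worse than (1), up to a constant. The gain survives noise and sampling. For example, let $\bar\epsilon_c^2\le D/T^3$, $\sigma^2\le D/T$ and $\epsilon_s^2=D$, with $m=M$ or $m\ge T^2$. AnchorSFL then has the optimal error $\Theta(D/T)$. Both (1) and the worst-case error of every unsplit algorithm are $\Omega(D)$ (Appendix B.6).

**Scope.** AnchorSFL's bound does not go below $D$ when $\bar\epsilon_c^2\ge D$ or $\sigma^2\ge DT$. Theorem 2.6 shows that no split algorithm then goes below order $D/\Lambda$. For $m<M$, AnchorSFL is optimal whenever $\mathcal A+\mathcal P=O(\mathcal R)$, but we do not claim that $\mathcal P$ is optimal in general. The lower bound uses the general oracle of Assumption 2.2 and does not cover coordinate-wise preconditioning.

## 4 RELATED WORK

**Split Federated Learning.** Han et al. (2024) and Anonymous (2027) use step sizes of order at most $1/(ST)$, which forces the term $D$. Lin et al. (2025) and Zhao et al. (2026) allow steps of order $1/S$ by bounding the gradients themselves. For a fixed cut and a client-side gradient bound $G_c$, this gives a term $(DG_c)^{2/3}$. That term is below $D$ only if it already exceeds $G_c^2$, in which case the client side meets the bound at every point. Theorem 2.5 needs no gradient bound.

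**Heterogeneity-resilient Training.** The correction (3) descends from SVRG (Johnson & Zhang, 2013), DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Corrected steps by a single client appear in Murata & Suzuki (2021), Patel et al. (2022) and Tovmasyan et al. (2026), which are the closest algorithms to ours. They use cross-client information fixed at the start of a round and need Hessian similarity to beat $D$. Our reference point follows the server model, so Landau's (1913) interpolation inequality can replace that assumption.

**Lower Bounds.** Span restrictions for distributed methods were used by Arjevani & Shamir (2015). Patel et al. (2022) proved an $\Omega(D)$ barrier for unsplit methods under large heterogeneity. The "best of two methods" form of $\mathcal R$ parallels the homogeneous convex result of Woodworth et al. (2021). We borrow chain links and soft projections from Carmon et al. (2020). Noise on the last active coordinate, and a smooth indicator of that coordinate, come from Arjevani et al. (2023). The client-specific branches are the new part of our construction.

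## 5 CONCLUSION

Exchanging activations can save a polynomial number of rounds in non-convex training when the client-side layers see little heterogeneity. AnchorSFL realizes this saving, and Theorem 2.6 gives its exact order under full participation. The optimal sampling term and lower bounds beyond span algorithms are left open.

## A CONVERGENCE ANALYSIS OF ANCHORSFL

### A.1 Auxiliary Bounds

**Lemma A.1** (Cross-block interpolation). *For all $j,x,x',y$,*

$$
\|\nabla_yh_j(x,y)-\nabla_yh_j(x',y)\|^2\le\min\{4\bar\epsilon_s^2,\ 8S\bar\epsilon_c\|x-x'\|\}.
$$

*Proof.* The first bound is the triangle inequality. For the second, let $\phi(y)=h_j(x,y)-h_j(x',y)$. By (2), $|\phi|\le\bar\epsilon_c\|x-x'\|$ everywhere. Also, $\nabla\phi$ is $4S$-Lipschitz. With $u=\nabla\phi(y)/(4S)$,

$$
2\bar\epsilon_c\|x-x'\|\ge\phi(y+u)-\phi(y-u)\ge2\langle\nabla\phi(y),u\rangle-4S\|u\|^2=\frac{\|\nabla\phi(y)\|^2}{4S}.\qquad\square
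$$

**Lemma A.2** (Biased descent). *Let $w^+=w-\eta v$ with $\eta\le1/(2S)$. Suppose that, given the past, $v$ has mean $\mu=\nabla F(w)+\beta$ and variance at most $V$. Then*

$$
\mathbb E\|\nabla F(w)\|^2+\tfrac12\mathbb E\|\mu\|^2\le\tfrac2\eta\mathbb E[F(w)-F(w^+)]+\mathbb E\|\beta\|^2+S\eta V.
$$

*Proof.* Smoothness bounds the conditional mean of $F(w^+)-F(w)$ by $-\eta\langle\nabla F(w),\mu\rangle+\frac{S\eta^2}2(\|\mu\|^2+V)$. Substitute $2\langle\nabla F(w),\mu\rangle=\|\nabla F(w)\|^2+\|\mu\|^2-\|\beta\|^2$ and use $S\eta\le\frac12$. □

### A.2 Proof of Theorem 2.5

Consider a round with iterates $w^k=(x^k,y^k)$, where $x^0=\tilde x$. In refresh mode, the past at iteration $k$ contains the leader and all earlier helpers and answers, but not the unused part of the cohort.

**Variance.** Given the helpers, the anchor answers enter (3) with coefficients whose squares sum to at most $2$. Gradient noise therefore contributes at most $(\sigma_c^2+3\sigma_s^2)/B$. Refresh sampling adds at most $\epsilon_s^2/|\mathcal H|$. Since $B\ge T/(4K)$ and $|\mathcal H|\ge m/(4K)$, we may take $V=K\nu$.

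**Bias.** The bias of (3) is

$$
\beta^k=\big(\nabla_xh_i(w^k),\ \nabla_yh_i(x^k,y^k)-\nabla_yh_i(\tilde x,y^k)+q^k\big).
$$

In refresh mode, $q^k=0$. In reuse mode,

$$
q^k=\sum_{j=1}^M\Big(\frac{\mathbf 1\{j\in\mathcal H\}}m-\frac1M\Big)\nabla_yh_j(\tilde x,y^k),
$$

so Cauchy–Schwarz gives $\|q^k\|^2\le(\frac1m-\frac1M)M\epsilon_s^2=\gamma$ at every point. In both modes, Lemma A.1 yields

$$
\|\beta^k\|^2\le\bar\epsilon_c^2+2\gamma+\min\{8\bar\epsilon_s^2,\ 16S\bar\epsilon_c\|x^k-\tilde x\|\}. \tag{5}
$$

**Distance to the Anchor.** Let $P=\frac1K\sum_{k<K}\mathbb E\|\mu^k\|^2$. Splitting each update into its conditional mean and a martingale increment gives $\mathbb E\|x^k-\tilde x\|\le\eta K(\sqrt P+\sqrt\nu)$. By Young's inequality,

$$
\begin{aligned}
16S\bar\epsilon_c\,\mathbb E\|x^k-\tilde x\|
&\le\tfrac12P+128\theta^2\bar\epsilon_c^2+\theta\nu+64\theta\bar\epsilon_c^2\\
&\le\tfrac12P+\theta\nu+(160\theta^2+32)\bar\epsilon_c^2.
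\end{aligned}
$$

Average Lemma A.2 over the round, using either entry of the minimum in (5). The term $\frac12P$ is absorbed by the left side, and $S\eta V=\theta\nu$. Averaging over rounds telescopes the objective values to at most $2\Delta/(\eta KN)=2D/\theta$. This proves (4).

**Convergence Rate.** If $\bar\epsilon_s^2\le(D\bar\epsilon_c)^{2/3}$, take $\theta=\min\{K/2,\sqrt{D/\nu}\}$. Otherwise include $(D/\bar\epsilon_c^2)^{1/3}$ in this minimum. Then (4) is at most a constant times

$$
D/K+\sqrt{D\nu}+\gamma+\bar\epsilon_c^2+\min\{\bar\epsilon_s^2,(D\bar\epsilon_c)^{2/3}\}.
$$

The two modes give the two entries of $\mathcal P$. □

### A.3 Proof of the Upper Bound in Theorem 2.6

Minibatch SGD spends a whole round at one point and then takes one step. For any $m$, Lemma A.2 applies with $\beta=0$ and $V=\sigma^2/(mT)+\chi\epsilon^2/m$. Tuning $\eta$ gives error $O(D+\sqrt{DV})$.

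Now let $m=M$. The output $w_0$ has error at most $2S\Delta$. AnchorSFL attains $O(\mathcal A)$, because $\mathcal P=0$. It remains to attain the middle entry of $\mathcal R$. If $D<\zeta^2$, then $\Lambda<2$ and minibatch SGD does so.

If $D\ge\zeta^2$, run SA-SFL with a common step size $\eta\le1/(2S)$, and put $\theta=S\eta T$. Each client updates $x_j$ with its own answer, the server updates $y$ with the mean answer, and the $x_j$ are averaged after each round. We track $\bar w=(\bar x,y)$, where $\bar x=\frac1M\sum_jx_j$, as in Stich (2019), and use a growth recursion of the type in Hardt et al. (2016).

Let $X_\tau^2=\mathbb E\frac1M\sum_j\|x_j^\tau-\bar x^\tau\|^2$ at step $\tau$ of a round. The mean minimizes the sum of squared distances, so we may bound $X_{\tau+1}$ by measuring from $\bar x^\tau-\eta\nabla_xF(\bar w^\tau)$. This gives

$$
X_{\tau+1}^2\le\big((1+S\eta)X_\tau+\eta\epsilon_c\big)^2+\eta^2\sigma_c^2,\qquad X_0=0.
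$$

By induction, $X_\tau\le(1+S\eta)^\tau\eta(\tau\epsilon_c+\sqrt\tau\sigma_c)$. The update of $\bar w$ thus has mean squared bias at most $S^2X_\tau^2\le\theta^2e^{2\theta}\zeta^2$. By Lemma A.2, $\bar w$ at a uniformly random step has error at most

$$
2D/\theta+\theta\sigma^2/(mT)+\theta^2e^{2\theta}\zeta^2.
$$

Choose $\theta=\min\{T/2,\sqrt{DmT/\sigma^2},\Lambda/5\}$. Then $\theta^3e^{2\theta}\le e^{5\theta}\le4D/\zeta^2$, so the error is at most $7D/\theta$. □

## B LOWER BOUND FOR SPLIT ALGORITHMS

### B.1 Setup and Building Blocks

We take $w_0=0$ and construct $C_0$-smooth functions $f_j$ with mean $f$, where $C_0$ is universal. For a scale $G>0$, set

$$
F_j(w)=\frac{C_0G^2}{S}\,f_j\Big(\frac{Sw}{C_0G}\Big). \tag{6}
$$

These functions are $S$-smooth. Gradients and oracle answers are multiplied by $G$, and the gap by $C_0G^2/S$.

Each query draws $\xi$ uniformly from the signed standard basis vectors of $\mathbb R^d$, where $d=(mNT)^2$. With probability at least $\frac12$, all draws are mutually orthogonal. Every statement about trajectories below is made on this event.

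Fix two smooth nondecreasing functions.

- $\Psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- $\Phi$ is odd, equals the identity on $[-2,2]$, is constant on $[3,\infty)$, and satisfies $|\Phi|\le3$.

Define a link and a soft projection by

$$
\ell(u,v)=-\Psi(|u|)\big(3\operatorname{sgn}u+\Phi(v)\big),\qquad
\rho(z)=2\Phi(\|z\|/2)\frac z{\|z\|},\quad\rho(0)=0.
$$

The map $\rho$ is the identity for $\|z\|\le4$, is constant along rays for $\|z\|\ge6$, and has norm at most $6$. The first two derivatives of $\ell$ and $\rho$ are bounded in operator norm, independently of dimension. Moreover, $|\ell|\le6$, and:

- **(L1)** $\ell$ is nonincreasing in each argument, and $\partial_v\ell=-1$ when $|u|\ge1$ and $|v|\le2$.
- **(L2)** $\ell$ and its derivatives vanish when $|u|\le\frac12$. Also, $\partial_u\ell=0$ when $|u|\ge1$, and $\partial_v\ell=0$ when $|v|\ge3$.

### B.2 Delay Chains

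A *unit* is a variable $z\in\mathbb R\mathbf e\oplus\mathbb R^d$, where $\|\mathbf e\|=1$. It enters an objective only through $\varphi(z)=\langle\mathbf e,\rho(z)\rangle$ and an additive $1$-smooth penalty $\pi(z)=\frac12(\|z\|-6)_+^2$. We have $\nabla\varphi(z)\in A(z)\mathbf e+\mathbb Rz$, where $A(z)=\|\rho(z)\|/\|z\|\le\frac32$ and $A(0)=1$.

**Lemma B.1** (Gradient at a unit). *If $|\varphi(z)|\le2$ and $|\partial f/\partial\varphi|\ge\frac14$, then $\|\nabla_zf\|\ge\frac1{10}$.*

*Proof.* For $\|z\|\le4$, we have $\nabla\varphi=\mathbf e$ and $\nabla\pi=0$. For $4\le\|z\|\le7$, we have $|\langle\mathbf e,z\rangle|\le\|z\|/2$. The component of $\nabla\varphi$ orthogonal to $z$ then has norm at least $\frac47\cdot\frac{\sqrt3}2>\frac25$, while $\nabla\pi$ is radial. For $\|z\|\ge7$, we have $\nabla\varphi\perp z$ and $\|\nabla\pi\|\ge1$. □

A *chain* of $J$ units, with $\varphi_k=\varphi(z_k)$, is

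$$
\mathcal C(z;v)=-\Phi(\varphi_1)+\sum_{k=2}^J\ell(\varphi_{k-1},\varphi_k)+\ell(\varphi_J,v).
$$

Its value, gradient and Hessian have norms at most $9J$, $C\sqrt J$ and $C$.

An answer to client $i$ is *informative* for a unit if $\partial f_i/\partial\varphi\ne0$ for that unit at the query. To *blur* the unit at strength $\lambda\ge0$, the oracle adds $\lambda A(z)(\partial f_i/\partial\varphi)\xi$ to that component. Put $b=\lfloor\lambda^2/144\rfloor+1$. A unit is *closed* until it has received $b$ informative answers, and *open* afterwards.

**Lemma B.2** (Delay). *Suppose the objectives involve $z_1,\dots,z_J$ only through their penalties and a multiple of $\mathcal C(z;v)$, where the multiplier and $v$ do not depend on $z$. Suppose each answer blurs the last of these units for which it is informative. Then $|\varphi_k|\le\frac12$ at every query or output formed while unit $k$ is closed. Unit $k+1$ receives informative answers only in steps after unit $k$ has opened.*

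*Proof.* Let $k$ be the first closed unit. We show by induction over steps that all answers vanish on later units, and that their $z_k$-components lie in the span of $l<b$ vectors $\mathbf e+\lambda\xi$, one per informative answer.

If $l=0$, a query has $z_k=0$. Otherwise, orthogonality and Cauchy–Schwarz give $|\langle\mathbf e,z_k\rangle|\le\sqrt l\,\|z_k\|/\lambda$, so $|\varphi_k|\le6\sqrt l/\lambda\le\frac12$. By (L2), the new answer is uninformative and zero on all later units. If it is informative for unit $k$, that unit is therefore the one blurred. Its $z_k$-component is a multiple of $z_k$ plus, in the informative case, a multiple of $\mathbf e+\lambda\xi$. □

### B.3 The Staged Instance

Fix $0<a\le c_0$ and $R\ge\max\{J,1/c_0\}$, where $c_0\le\frac18$ is a small universal constant. Define

$$
a_k=2^{k-1}a,\qquad r_k=\max\{1,8a_k\},\qquad\alpha_k=a_k/r_k\le\tfrac18.
$$

Let $L\ge2$ be the least index with $8a_L\ge R$. Then $r_1=1$, $r_L=8a_L\in[R,2R]$, and $\sum_{k\le L}r_k\le C(\log(1/a)+R)$.

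**Branch Indicators.** Let $E=\bigoplus_{j=1}^ME_j$, where each $E_j$ is a copy of $\mathbb R^d$ with projector $\Pi_j$ and a fixed unit vector $e_j$. For $q\in E$, set

$$
\kappa_j(q)=\Psi(64\|q\|^2)\,\Psi\Big(\frac{4\|\Pi_jq\|^2}{\|q\|^2}-2\Big),\qquad
\kappa_0=1-\sum_{j=1}^M\kappa_j,\qquad U=\sum_{j=1}^M\kappa_je_j,
$$

with $\kappa_j(0)=0$ for $j\ge1$. The functions $\kappa_1,\dots,\kappa_M$ have disjoint supports and universally bounded first and second derivatives. Near any $q\in E_i$ with $\|q\|>\frac18$, we have $\kappa_i\equiv1$ and $U\equiv e_i$.

**Variables.** There are $N$ stages, whose index $n$ we usually suppress. Each stage has:

- a client-side entry scalar $t_0$;
- client-side *levels* $(t_k,p_k)\in\mathbb R\times E$, for $1\le k\le L$;
- one chain of $J$ units $z_j=(z_{j,1},\dots,z_{j,J})$ for each client $j$.

The units all lie in one block, chosen later. Stage $N+1$ consists of its entry scalar only, and $t_0'$ denotes the entry of the next stage.

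Put $\hat t_k=t_k/r_k$ and $\hat p_k=p_k/a_k$. Set $u_0=\hat t_0=t_0$, $v_1=t_1$, and

$$
u_k=\hat t_k+\alpha_k^2\langle\rho(\hat p_k),U(\hat p_k)\rangle\quad(k\ge1),\qquad
v_k=\hat t_k+\alpha_k^2\langle\rho(\hat p_k),U(\hat p_{k-1})\rangle\quad(k\ge2).
$$

Both $u_k$ and $v_k$ are within $\frac3{32}$ of $\hat t_k$.

**Common Objective.** All clients share the function $-\Phi(t_0^1)+\sum_{n\le N}f^n$, where

$$
f^n=\sum_{k=1}^Lr_k\,\ell(u_{k-1},v_k)+\Psi(|u_L|)\big(Q-9r_L\operatorname{sgn}u_L\big)+\sum_{j,k}\pi(z_{j,k}),
$$

$$
Q=-\kappa_0(\hat p_L)\Phi(t_0')+\sum_{j=1}^M\kappa_j(\hat p_L)\,\mathcal C(z_j;t_0').
$$

We call the middle term of $f^n$ the *gate*. Since $|Q|\le9r_L$, it is nonincreasing in $u_L$.

**Seeds and Gates.** For a sequence $o=(o^1,\dots,o^N)$, define the cutoff

$$
\Theta_n(o)=1-\Psi\Big(\sum_{n<n'\le N}\Psi(2|o^{n'}|)\Big).
$$

An instance uses one of the following two seeds and one of the two gates.

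- *Heterogeneous seed.* Add to $f_i$ the term $\sum_n\Theta_n(t_0^1,\dots,t_0^N)\,\delta_i^n$, where
$$\delta_i^n=\ell\big(t_0,t_1+a^2\langle\rho(\hat p_1),e_i\rangle\big)-\ell(t_0,t_1).$$
- *Noisy seed.* Redefine $u_1=t_1$. In the last stage with $\partial f_i/\partial t_1\ne0$, client $i$'s oracle adds $a\sqrt T(\partial f_i/\partial t_1)\xi$ to the $p_1$-component, with $\xi$ placed in $E_i$.
- *Masked gate.* Take $J=1$ and add to $f_i$ the term $\sum_n\Theta_n(u_L^1,\dots,u_L^N)\,\omega_i^n$, where
$$\omega_i^n=\Psi(|u_L|)\,\kappa_i(\hat p_L)\,\Phi(\varphi(z_{i,1})).$$
- *Blurred gate.* Take $J=\lceil T/b\rceil$. Order the units by stage, chain and position. Each answer blurs the last unit for which it is informative.

### B.4 Auxiliary Bounds

**Lemma B.3** (Regularity). *Each $f_i$ is $C_0$-smooth, and $f(0)-\inf f\le CN(\log(1/a)+R)$. At every point:*

1. *The heterogeneous seed term has gradient norm at most $Ca$ and involves no units.*
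2. *The mask term has a nonzero gradient for at most one client. Its norm is at most $C$ in the units and $C/R$ in the other variables.*
3. *The seed noise and the blur have mean zero and variances at most $Ca^2T$ and $C\lambda^2$.*

*Proof.* Consecutive scales differ by a factor of at most $2$, and $\alpha_k/a_k=1/r_k$. Hence $u_k$ and $v_k$ have gradients of norm at most $C/r_k$ and Hessians of norm at most $C/r_k^2$. Each link $r_k\ell(u_{k-1},v_k)$ therefore has bounded gradient and Hessian.

The weights $\Psi(|u_L|)\kappa_j(\hat p_L)$ and $\Psi(|u_L|)\operatorname{sgn}u_L$ have gradients of norm at most $C/r_L$ and Hessians of norm at most $C/r_L^2$. At most one chain per stage has nonzero weight, and $J\le r_L$, so each gate has bounded Hessian. Every variable occurs in boundedly many links and gates. The common objective is thus $C$-smooth.

The terms $\delta_i^n$ and $\omega_i^n$ vanish with their derivatives when the corresponding cutoff argument satisfies $|o^n|\le\frac12$. If $|o^n|>\frac12$, all earlier cutoffs vanish with their derivatives. So only the last such stage contributes to each sum. For masks, disjointness of the $\kappa_i$ leaves at most one client.

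The function $\psi(o)=\Psi(2|o|)$ is nonnegative with bounded second derivative, so $\psi'^2\le C\psi$. Derivatives of $\Theta_n$ are nonzero only when $\sum_{n'>n}\psi(o^{n'})\le1$. Its gradient and Hessian in $o$ are therefore bounded independently of $N$. After substituting $o^n=u_L^n$, its gradient has norm at most $C/R$.

We also have $|\delta_i^n|\le Ca^2$, $\|\nabla\delta_i^n\|\le Ca$ and $\|\nabla^2\delta_i^n\|\le C$. The product rule now gives smoothness and claims 1 and 2. Claim 3 holds because $\partial f_i/\partial t_1$ and $\partial f_i/\partial\varphi$ are bounded. Finally, $f(0)=0$ and each stage is bounded below by $-C\sum_kr_k$. □

**Lemma B.4** (Large gradient). *If $t_0^{N+1}=0$, then $\|\nabla f\|\ge\frac1{20}$.*

*Proof.* Drop the heterogeneous seed terms and freeze the mask cutoffs at their current values. This changes the gradient by at most $C(a+1/R)$, which is at most $\frac1{20}$ for small $c_0$. The masks now only multiply the first term of each chain by $1-\Theta_n/M\in[\frac12,1]$. With the $p_k$ fixed, every link and gate is nonincreasing in every $t_k$ and every $\varphi$. It suffices to find a gradient component of norm at least $\frac1{10}$.

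List $\hat t_0,\dots,\hat t_L$ stage by stage, ending with $t_0^{N+1}$. Take the first entry of absolute value below $\frac32$.

If it is $t_0^1$, its partial derivative is at most $-1$. If it is $\hat t_k$ with $k\ge1$, then $|u_{k-1}|\ge1$ and $|v_k|\le2$, so (L1) gives $\partial f/\partial t_k\le-1$.

Otherwise it is the entry $t_0'$ following a stage with $|u_L|\ge1$. If $\kappa_0(\hat p_L)\ge\frac12$, then $\partial f/\partial t_0'\le-\frac12$. If not, $\kappa_j(\hat p_L)\ge\frac12$ for some $j\ge1$. The first unit of chain $j$ with $|\varphi|<1$ then has $\partial f/\partial\varphi\le-\frac14$, and Lemma B.1 applies. If there is no such unit, again $\partial f/\partial t_0'\le-\frac12$. □

**Lemma B.5** (One stage per round). *For every split algorithm, all answers in round $n$ vanish on the stages after $n$.*

*Proof.* By induction over rounds, all earlier answers vanish on stage $n$ and beyond. For client $i$ and level $k$ of stage $n$, let $V_{i,k}=\mathbb R(1,\alpha_ke_i)$. With the noisy seed, instead let $V_{i,1}$ be spanned by the vectors $(1,a\sqrt T\xi)$, over the at most $T$ draws of client $i$ in this round. On each of these spaces,

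$$
\hat p_k\in E_i,\qquad\|\hat p_k\|\ge|\hat t_k|. \tag{7}
$$

Equality holds on the lines, and Cauchy–Schwarz gives the noisy case.

We show by induction over steps that client $i$'s answers vanish after stage $n$ and have their level-$k$ components in $V_{i,k}$. By Definition 2.4, its current query has these properties. Near this query, the stage-$n$ cutoffs equal $1$. The terms of later stages have zero gradient.

*Levels.* Suppose $|u_k|>\frac14$, with $k\ge1$. Then $|\hat t_k|>\frac18$, so by (7), $\kappa_i\equiv1$ and $U\equiv e_i$ near $\hat p_k$. Since $\rho$ is the identity on the ball of radius $4$, two facts follow.

- If also $|u_k|<1$, then $\nabla u_k=(1,\alpha_ke_i)/r_k\in V_{i,k}$. The case $k=1$ with the noisy seed is treated below.
- If also $k<L$ and $|v_{k+1}|<3$, then $\nabla v_{k+1}=(1,\alpha_{k+1}e_i)/r_{k+1}\in V_{i,k+1}$.

By (L2) and the definition of $\Psi$, these are the only level directions produced by links $2,\dots,L$, the gate and the mask. Earlier stages involve stage $n$ only through $t_0$ and $\Psi(2|u_L|)$. The latter has nonzero gradient only if $\frac14<|u_L|<\frac12$, which the first fact covers. Their cutoffs have zero derivative on stages after $n$.

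*Seed.* With the heterogeneous seed, client $i$'s first link is $\ell(t_0,t_1+a^2\langle\rho(\hat p_1),e_i\rangle)$. By (L2), its level-1 gradient is a multiple of $(1,ae_i)$.

With the noisy seed, $p_1$ enters only through $U(\hat p_1)$ in link 2, and $U$ is locally constant whenever that link has nonzero gradient. The level-1 gradient is thus $(\partial f_i/\partial t_1,0)$. If it is nonzero, stage $n$ receives the seed noise, and the answer is a multiple of $(1,a\sqrt T\xi)$.

*Gate.* The gate has zero gradient unless $|u_L|>\frac12$, in which case $Q=\mathcal C(z_i;t_0')$ locally. So only client $i$ can obtain informative answers for chain $i$ of this stage.

With a masked gate, the term $-\Phi(\varphi(z_{i,1}))$ is cancelled for client $i$. The remaining terms involving $z_{i,1}$ have zero gradient at $z_{i,1}=0$, so this unit stays zero throughout the round.

With a blurred gate, Lemma B.2 applies to chain $i$. At most $T-1<Jb$ informative answers precede any query of the round, so its last unit is closed.

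In both cases $|\varphi(z_{i,J})|\le\frac12$. By (L2), $\partial f_i/\partial t_0'=0$, which completes the induction. □

### B.5 Proof of the Lower Bound in Theorem 2.6

**A Single Chain.** Give every client the function $\mathcal C(z;0)+\sum_k\pi(z_k)$, placed in the noisier block. Blur as in Lemma B.2 with $\lambda=c\sigma/G$, so that Assumption 2.2 holds after the scaling (6). At most $\min\{NT,mNT/b\}$ units open. Let $J$ be the next larger integer.

The output has $|\varphi_J|\le\frac12$. Its first unit with $|\varphi_k|<1$ has $\partial f/\partial\varphi_k\le-1$, so Lemma B.1 gives error at least $G^2/200$. The gap condition is $G^2J\le cS\Delta$. Since $b>\lambda^2/144$, it permits

$$
G^2=c\min\Big\{S\Delta,\ \frac DT+\sqrt{\frac{D\sigma^2}{mT}}\Big\}. \tag{8}
$$

If $\zeta=0$, this already proves the theorem.

**Staged Instances.** Let $\zeta>0$. By Lemmas B.4 and B.5, every split algorithm has error at least $G^2/800$ on the scaled instance. It remains to choose admissible parameters.

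Take $a=c\min\{1,\zeta/G\}$. Use the heterogeneous seed if $\epsilon_c\ge\sigma_c/\sqrt T$, and the noisy seed otherwise. By Lemma B.3, the seed uses at most half of $\epsilon_c$ or of $\sigma_c$, respectively.

The gap condition is $G^2(\log(1/a)+R)\le cD$. For $G^2\le D$ we have $\log(1/a)\le C\Lambda$. It therefore suffices that

$$
G^2\le cD/\Lambda,\qquad G^2R\le cD. \tag{9}
$$

A mask affects at most one client at any point. If its scaled client-side gradient has norm at most $c\bar\epsilon_c$, its mean-square contribution is at most $c^2\bar\epsilon_c^2/M\le c^2\epsilon_c^2$. The same holds on the server side. So for masks it suffices to check (2) with a small constant.

We use three instances, omitting any whose value of $G$ is zero.

1. *Masked gate, units on the client side.* Take $R=1/c_0$. Heterogeneity requires $G\le c\bar\epsilon_c$, so we may take
$$G^2=c\min\{D/\Lambda,\ \bar\epsilon_c^2\}.$$
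2. *Masked gate, units on the server side.* Take $R=\max\{1/c_0,CG/\bar\epsilon_c\}$, which meets the client-side constraint. The server side requires $G\le c\bar\epsilon_s$, and (9) requires $G^3\le cD\bar\epsilon_c$. We may take
$$G^2=c\min\{D/\Lambda,\ \bar\epsilon_s^2,\ (D\bar\epsilon_c)^{2/3}\}.$$
3. *Blurred gate, units in the noisier block.* Take $\lambda=c\sigma/G$ and $R=\max\{J,1/c_0\}\le C(1+TG^2/\sigma^2)$. Then (9) permits
$$G^2=c\min\{D/\Lambda,\ \sqrt{D\sigma^2/T}\}.$$

The largest of these three values is at least $c\min\{D/\Lambda,\mathcal A-D/T\}$. Finally,

$$
\mathcal R\le\min\Big\{S\Delta,\ \frac DT+\sqrt{\frac{D\sigma^2}{mT}}\Big\}+\min\Big\{\frac D\Lambda,\ \mathcal A-\frac DT\Big\}.
$$

Together with (8), this shows that one of the four instances forces error at least $c\mathcal R$. □

### B.6 Comparison with Unsplit Training

Instance 1 with the heterogeneous seed is noiseless and uses only the client block. Place it in the server block instead, with $\epsilon_s$ in the role of $\epsilon_c$. For an unsplit algorithm, that block obeys rule 2 of Definition 2.4, so Lemma B.5 still holds. The error is therefore at least

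$$
c\min\Big\{\frac{D}{\log(3+D/\epsilon_s^2)},\ \bar\epsilon_s^2\Big\}.
$$

This is $\Omega(D)$ whenever $\epsilon_s^2\ge D$, as used in Section 3.
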